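# THE RESOLUTION LIMIT OF WORD-USAGE GEOMETRY: MINIMAX RATES FOR ACCOUNT-LEVEL BOT DETECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Geometric detectors of LLM-driven accounts, such as CDetect, average the contextual embeddings of each word and score the resulting directions. Most words are rare, and under Zipf's law the existing error bound does not tend to zero. We determine what can be recovered from such a history. In our model, word directions share one population law, mean embeddings are bounded away from zero, and word records obey a dependency graph. The occurrences of a word are conditionally i.i.d., with an otherwise arbitrary law that may change with its rank. Consider independent words with counts $n_1\ge\dots\ge n_N$, a fixed error probability, and sufficiently high dimension. The smallest Wasserstein distance that guarantees that two known populations can be told apart has order

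$$\Big(\sum_{r\ge1}r^{-4/3}\max\{n_r,\sqrt r\}^{-2/3}\Big)^{3/4},\qquad n_r=0\text{ for }r>N.$$

This is also the minimax error for the hardest Lipschitz score. For Zipf counts $n_r\asymp N/r$, it has order $N^{-1/3}$. We also obtain the sharp dependence on the graph degree and the error probability. For scores that use $q\ge3$ linear projections, we find the rate up to logarithms in every dimension $d\ge q$. As a consequence, under Zipf counts and local regularity, the diversity score targeted by CDetect can be estimated at a nearly parametric rate.

## 1 INTRODUCTION

Single social-media posts carry little evidence about their author, which motivates bot detection from whole account histories. CDetect (Anonymous, 2026) represents each content word by the direction of its average contextual embedding. It fits a mixture of von Mises–Fisher distributions (movMF) to these directions and flags accounts of low diversity. Behind this design lies a statistical question: how do vocabulary coverage and repetition limit what a history reveals about an account's semantic geometry?

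One approach controls the error of every word direction. This gives the guarantee for CDetect, which contains a term of order $\sqrt{d\log N/n_{\rm eff}}$. Here $d$ is the embedding dimension, $N$ is the vocabulary size, and $n_{\rm eff}$ is the harmonic mean of the word counts. Under Zipf's law, $n_{\rm eff}$ stays bounded however long the history becomes.

Another approach uses frequent words to learn how noise distorts rare ones. This requires both kinds of words to have the same kind of noise. However, contextual variability is itself related to word frequency (Nagata & Tanaka-Ishii, 2025).

We therefore let the noise change freely with rank. Our answer rests on one observation: *in high dimension, smoothing a score reduces the bias of an $n$-occurrence word from order $n^{-1/2}$ to order $n^{-1}$, and in the worst case no method does better.* We turn the first half of this observation into an estimator, **RankSmooth**, which assigns fine features of a score to frequent words and coarse features to rarer ones. We turn the second half into a matching lower bound. Under Assumptions 1–2 below, our contributions are as follows.

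- We determine the worst-case detection limit between two known populations, and the minimax error for Lipschitz scores, for every count profile, dependency degree, and error probability at most $1/8$. The upper bound holds in every dimension. The lower bound matches it up to constants once $d\ge C\sqrt N\log(2N)$, and often earlier.
- For scores that use $q$ linear projections, where $3\le q\le d$, we determine the minimax error up to logarithms. For independent words with $n_r\asymp N/r$ and fixed confidence, it is $\min\{\sqrt{q/N},N^{-1/3}\}$.
- Under Zipf counts and local regularity, we estimate the movMF diversity score with no term involving $n_{\rm eff}$. The plug-in estimate can be inconsistent in this setting.

## 2 RELATED WORK

**Machine-text and bot detection theory** relates detectability to the distance between human and machine text laws (Sadasivan et al., 2023) and studies the benefit of repeated samples (Chakraborty et al., 2023). Anonymous (2026) introduced the two-level model of word types and contextual occurrences used here, and proved an upper bound for a plug-in score. Our hypotheses specify only the law of the word directions, so a detector must work for every compatible context law.

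**Learning populations of parameters** concerns many units with few observations each. Tian et al. (2017) and Vinayak et al. (2019) obtain optimal Wasserstein rates for binomial observations. The former also treat several parameters, with dimension-dependent constants. Li et al. (2015) study mixtures of discrete distributions, and Lee & Kennedy (2026) study smooth populations. For scalar means, *Replication Counts for Estimating a Distribution of Means* (2027) corrects short records by comparing long records with their own initial segments. That transfer is unavailable when the noise changes with the count. We know of no earlier sharp dimension-free rate for this case.

**Smoothing and bias reduction** supply our tools. We use the regularization of Lasry & Lions (1986) in a telescoping sum, in the spirit of multilevel Monte Carlo (Giles, 2008). Estimating Taylor terms from split samples is a standard technique of functional estimation (see Nemirovski, 2000). Our lower bound is inspired by the obstruction to higher-order smoothing in Hilbert space due to Nemirovskii & Semenov (1973). Its proof combines linear codes with the hybrid argument of Goldwasser & Micali (1984).

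## 3 METHOD

### 3.1 Problem Setup

An account has $N$ content words with fixed counts $n_1\ge\dots\ge n_N\ge1$. Put $n_r=0$ for $r>N$. Word $w$ has an unobserved random context law $Q_w$ on $\mathbb S^{d-1}$, and we observe its occurrences $x_{w,1},\dots,x_{w,n_w}$. With $\bar x_w$ denoting their average, define

$$m_w=\int x\,dQ_w(x),\qquad \rho_w=\frac{m_w}{\|m_w\|},\qquad \tilde x_w=\frac{\bar x_w}{\|\bar x_w\|}.$$

If $\bar x_w=0$, let $\tilde x_w$ be any fixed unit vector.

The directions $\rho_w$ have a common law $P$, the account's *population*. A *score* is a functional $\theta_f=\int f\,dP$, where $f:\mathbb R^d\to\mathbb R$ is a given 1-Lipschitz function. We normalize $f(0)=0$.

The method takes a bound $\Delta$ on the dependency degree and an error probability $\beta\in(0,1/8]$. Throughout,

$$\ell=\lceil\log(1/\beta)\rceil,\qquad B=(\Delta+1)\ell .$$

### 3.2 Smoothing the Score

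For $\delta>0$, let

$$f_\delta(x)=\sup_z\inf_y\Big\{f(y)+\frac{\|z-y\|^2}{4\delta}-\frac{\|x-z\|^2}{2\delta}\Big\}.$$

By Lasry & Lions (1986), in every dimension $f_\delta$ is differentiable and

$$\|f_\delta-f\|_\infty\le\delta,\qquad \|\nabla f_\delta\|\le1,\qquad \operatorname{Lip}(\nabla f_\delta)\le1/\delta. \tag{1}$$

### 3.3 Assigning Scales to Word Ranks

Let $I$ be the least $i\ge0$ with $n_{B16^i}<4^i$. For $0\le i\le I$, set

$$k_i=\max\{n_{B16^i},4^I\},\qquad b_i=2^{-i}k_i^{-1/2},\qquad A=\Big(\sum_{j=0}^I b_j^{4/3}\Big)^{3/4},$$

$$u_i=\max\Big\{2^{i-I},\ \max_{0\le j\le I}2^{-|i-j|}(b_j/A)^{2/3}\Big\},\qquad \eta_i=4^{-i}u_i,\qquad \delta_i=(\eta_ik_i)^{-1/2}. \tag{2}$$

The scales $\delta_i$ increase to $\delta_I=1$; Appendix A records their properties. For $i<I$, the words assigned to level $i$ are

$$V_0=\{1,\dots,B\},\qquad V_i=\{w:B16^{i-1}<w\le B16^i\}\quad(i\ge1).$$

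### 3.4 Score Estimate and Decision Rule

Put $F_i=f_{\delta_i}$ for $i<I$ and $F_I=0$. The estimate is

$$\hat\theta_f=\sum_{i<I}\frac1{|V_i|}\sum_{w\in V_i}(F_i-F_{i+1})(\tilde x_w). \tag{3}$$

It needs no training data. To distinguish a known human population $P_0$ from a known bot population $P_1$, choose $f$ attaining the Wasserstein distance

$$W_1(P_0,P_1)=\sup_{\operatorname{Lip}(f)\le1}\int f\,d(P_0-P_1),$$

and let $\tau$ be the midpoint of the two population scores.

> **Algorithm 1** RankSmooth
>
> **Require:** directions $\tilde x_w$, counts $n_w$, function $f$, parameters $\Delta,\beta$, threshold $\tau$
>
> 1. Compute the scales in (2) and the sets $V_i$.
> 2. Form the smoothed functions $F_0,\dots,F_I$.
> 3. Compute $\hat\theta_f$ from (3).
> 4. **Return** $\hat\theta_f$, and flag the account if $\hat\theta_f<\tau$.

## 4 THEORETICAL ANALYSIS

Fix $a\in(0,1)$. Unless stated otherwise, the positive constants $c,C$ depend only on $a$. We call a joint law *admissible* if it satisfies the following assumptions.

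**Assumption 1** (Stable directions). *Given $Q_w$, the occurrences of word $w$ are i.i.d. with law $Q_w$. Almost surely, $\|m_w\|\ge a$.*

**Assumption 2** (Common population and weak dependence). *Every $\rho_w$ has law $P$. The records $(Q_w,x_{w,1},\dots,x_{w,n_w})$ have a dependency graph of maximum degree at most $\Delta$: disjoint sets of records with no edge between them are independent.*

The graph need not be known, and the laws of $Q_w$ and $\|m_w\|$ may vary with $w$. Anonymous (2026) imposes the dependency graph on the directions alone. We impose it on whole records, which is stronger and allows contextual noise to average out across words.

We study two limits.

- The *detection limit* $R^{\rm det}$ is the infimum of $\varepsilon$ with the following property. Whenever $W_1(P_0,P_1)>\varepsilon$, some test between $P_0$ and $P_1$ errs with probability at most $\beta$ under every admissible law with either population.
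- The *estimation limit* $R_q$ concerns functions $f(x)=g(\Pi x)$, where $\Pi\in\mathbb R^{q\times d}$ has orthonormal rows and $g$ is 1-Lipschitz. It is the infimum of $\varepsilon$ such that every such $\theta_f$ has an estimator with error at most $\varepsilon$, with probability at least $1-\beta$, under every admissible law.

Thus $R_d$ covers all scores, and the rule in Section 3.4 shows that $R^{\rm det}\le2R_d$. We first bound the bias contributed by one word.

**Proposition 1** (Bias of a smooth feature). *Suppose $\|\nabla h\|\le G$ and $\operatorname{Lip}(\nabla h)\le\Lambda$. Under every admissible law,*

$$\Big|\mathbb E\,h(\tilde x_w)-\int h\,dP\Big|\le\frac{3(G+\Lambda)}{a^2n_w}.$$

A feature at scale $\delta$ therefore has bias $O(1/(\delta n_w))$, while its amplitude is $O(\delta)$. Our main result shows that balancing these two quantities is optimal among all procedures. Define

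$$\Psi_B=\Big(\sum_{r\ge1}r^{-4/3}\max\{n_{Br},\sqrt r\}^{-2/3}\Big)^{3/4}.$$

Let $k_*$ be the largest integer $k\ge1$ with $n_{Bk^2}\ge k$, or $1$ if there is none. Note that $k_*\le\sqrt N$.

**Theorem 1** (Resolution limit for every count profile). *In every dimension and under every admissible law, RankSmooth satisfies*

$$\mathbb P\big(|\hat\theta_f-\theta_f|>C\Psi_B\big)\le\beta .$$

*If $d\ge Ck_*\log(2N)$, then*

$$c\,\Psi_B\le R^{\rm det}\le2R_d\le C\,\Psi_B .$$

The lower bound uses a chain of $M$ small changes in orthogonal subspaces. Context noise can hide any one change from a word with about $M$ occurrences. By hiding different links in different words, it conceals a transfer of mass of order $1/M$ between the two distant ends of the chain. When $n_r\asymp N/r$, only about $N/M$ words are frequent enough to escape this masking. They resolve mass differences of order $\sqrt{M/N}$, and the two quantities meet at $M=N^{1/3}$.

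This construction needs many directions. The next result describes what happens when a score uses only $q$ of them. With the convention $1/0=\infty$, put

$$\Phi_{B,q}=\sup_{r\in\mathbb N}\ \min\Big\{\frac1{\sqrt r},\ \sqrt{\frac{\min\{q,\sqrt r\}}{r\,n_{Br}}}\Big\}.$$

**Theorem 2** (Dependence on the number of projections). *For every count profile and $3\le q\le d$,*

$$\frac{c\,\Phi_{B,q}}{\log(2N)}\le R_q\le C\,\Phi_{B,q}\log^3(2N).$$

*The upper bound also holds for $q=1,2$. For $q=d\ge3$, both bounds also hold for $R^{\rm det}$.*

For a given $q$, neither bound depends on the ambient dimension.

## 5 CONSEQUENCES UNDER ZIPF'S LAW

In this section, for some $s\ge1$,

$$c_1(N/r)^s\le n_r\le c_2(N/r)^s\qquad(1\le r\le N), \tag{4}$$

and constants may also depend on $s,c_1,c_2$.

### 5.1 Main Rates

**Corollary 1** (Zipf rates). *Under (4), if $B\le N$, then*

$$\Psi_B\asymp(B/N)^{\frac s{2s+1}},\qquad k_*\le C(N/B)^{\frac s{2s+1}},\qquad \Phi_{B,q}\asymp\min\Big\{\sqrt{q^{1/s}B/N},\ (B/N)^{\frac s{2s+1}}\Big\}.$$

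In the dimension range of Theorem 1, resolving a small separation $\varepsilon$ in the worst case therefore takes

$$N\asymp(\Delta+1)\,\varepsilon^{-2-1/s}\log(1/\beta)$$

word types. For $s=1$, the cost is cubic in $1/\varepsilon$.

Rank-dependent noise is responsible for this exponent. Suppose the $Q_w$ themselves had a common law. One could telescope $f$ along the directions computed from the first $1,2,4,\dots$ occurrences, averaging each increment over all words for which it is available. The $j$th increment has second moment $O(2^{-j})$ and is available for at least $cN2^{-j}$ words. The resulting root mean squared error is $O(\sqrt{(\Delta+1)/N}\log(2N))$.

### 5.2 The movMF Diversity Score

Let $\varphi_\vartheta(x)=\sum_{k\le K}\pi_kC_d(\kappa_k)e^{\kappa_k\langle\mu_k,x\rangle}$ be a movMF density, smoothly parameterized by $\vartheta\in U\subset\mathbb R^p$ with $p\le K(d+1)$. Write

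$$D(\vartheta)=\sum_k\pi_k/\kappa_k,\qquad \psi_\vartheta=-\nabla_\vartheta\log\varphi_\vartheta,\qquad S(\vartheta)=\int\psi_\vartheta\,dP .$$

**Assumption 3** (Local regularity). *The known set $U$ lies in a ball of radius $R_0$. It contains a point $\vartheta^\star$ with $S(\vartheta^\star)=0$ and $\langle S(\vartheta),\vartheta-\vartheta^\star\rangle\ge\lambda\|\vartheta-\vartheta^\star\|^2$ on $U$, where $\lambda>0$. The function $D$ is $L_0$-Lipschitz. So is $\psi_\vartheta(x)$ in each argument, for $\vartheta\in U$ and $\|x\|\le1$.*

This follows the regularity condition of Anonymous (2026), with the Lipschitz bound in $x$ taken over the unit ball.

**Corollary 2** (Nearly parametric diversity estimation). *Under Assumptions 1–3 and (4), there is an estimator such that, with probability at least $1-\beta$,*

$$|\hat D-D(\vartheta^\star)|\le C\log^3(2N)\sqrt{\frac{K(\Delta+1)\{Kd\log(2N)+\log(1/\beta)\}}{N}},$$

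*where $C$ also depends on $R_0,\lambda,L_0$.*

Some correction to the plug-in fit is necessary. Take $K=1$, independent words, and $0<\|\mathbb E\rho_w\|<1$. Let each occurrence be $a\rho_w\pm\sqrt{1-a^2}\,z_w$, with a fair sign and a unit vector $z_w\perp\rho_w$. Then $\mathbb E[\tilde x_w\mid\rho_w]=\alpha(n_w)\rho_w$, where $0<\alpha(n)<1$. Under (4), at least half of the words have bounded counts. The empirical resultant length therefore stays a fixed amount below $\|\mathbb E\rho_w\|$, with probability tending to one. The fitted concentration is a continuous, strictly increasing function of that length, so the plug-in diversity is inconsistent.

## 6 CONCLUSION

We characterized how word counts limit geometric account-level detection when contextual noise may vary with rank. The characterization is sharp up to constants in high dimension and up to logarithms in every dimension $d\ge3$. The lower bounds concern the hardest scores and populations, so a particular bot may be easier to detect. We have not optimized constants or run experiments, and we make no claim of computational efficiency. Removing the logarithmic gap in Theorem 2 remains open.

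## AI USE STATEMENT

The results, proofs, and text of this paper were produced by an AI system.

## REFERENCES

Anonymous. The geometry of word usage: Training-free detection of LLM-driven social bots. Submitted to ICLR 2027, 2026.

S. Chakraborty, A. S. Bedi, S. Zhu, B. An, D. Manocha, and F. Huang. On the possibilities of AI-generated text detection. arXiv:2304.04736, 2023.

M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56:607–617, 2008.

S. Goldwasser and S. Micali. Probabilistic encryption. *Journal of Computer and System Sciences*, 28:270–299, 1984.

S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 24:234–248, 2004.

J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics*, 55:257–266, 1986.

J. Lee and E. H. Kennedy. Minimax rates for learning smooth populations of parameters. arXiv:2610.04135, 2026.

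J. Li, Y. Rabani, L. J. Schulman, and C. Swamy. Learning arbitrary statistical mixtures of discrete distributions. In *STOC*, 2015.

R. Nagata and K. Tanaka-Ishii. A new formulation of Zipf's meaning-frequency law through contextual diversity. In *ACL*, 2025.

A. Nemirovski. Topics in non-parametric statistics. In *Lecture Notes in Mathematics* 1738. Springer, 2000.

A. S. Nemirovskii and S. M. Semenov. On polynomial approximation of functions on Hilbert space. *Mathematics of the USSR-Sbornik*, 21:255–277, 1973.

*Replication Counts for Estimating a Distribution of Means.* Preprint, arXiv:2612.50815, 2027.

V. S. Sadasivan, A. Kumar, S. Balasubramanian, W. Wang, and S. Feizi. Can AI-generated text be reliably detected? arXiv:2303.11156, 2023.

K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. In *NeurIPS*, 2017.

R. K. Vinayak, W. Kong, G. Valiant, and S. M. Kakade. Maximum likelihood estimation for learning populations of parameters. In *ICML*, 2019.

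## A DETAILS OF THE SCALE SCHEDULE

**Lemma 1** (Schedule). *We have $A\asymp\Psi_B$ with universal constants. Moreover, $\eta_{i+1}\le\eta_i/2$, $\eta_0\le1$, $\eta_I=4^{-I}$, $\delta_{i+1}\ge\sqrt2\,\delta_i$, $\delta_I=1$, and*

$$\sum_i16^i\eta_i^2\le3,\qquad \sum_i16^{-i}\delta_i^2\le A^2,\qquad A\le\sum_i\eta_i\delta_i=\sum_i\frac1{k_i\delta_i}\le2A. \tag{5}$$

*For $i<I$, every word in $V_i$ has count at least $k_i/4$.*

*Proof.* For $i<I$, we have $n_{B16^i}\ge n_{B16^{I-1}}\ge4^{I-1}$. This proves the last claim.

Set $t_i=16^{-i/3}\max\{n_{B16^i},4^i\}^{-2/3}$ for all $i\ge0$. By monotonicity of the counts, the terms of $\Psi_B^{4/3}$ with $16^i\le r<16^{i+1}$ sum to at least $ct_i$ and at most $Ct_{i+1}$. Hence $\Psi_B^{4/3}\asymp\sum_it_i$. For $i\le I$ we have $t_i\asymp b_i^{4/3}$, and for $i\ge I$ we have $t_i=16^{-2i/3}$. Thus $A\asymp\Psi_B$.

By construction, $u_i\le1$, $u_I=1$, and consecutive $u_i$ differ by a factor of at most two. The $k_i$ are nonincreasing and $k_I=4^I$. The claims about ratios and endpoints follow. Next,

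$$\sum_i16^i\eta_i^2=\sum_iu_i^2\le\sum_i4^{i-I}+\sum_{i,j}4^{-|i-j|}(b_j/A)^{4/3}\le\tfrac43+\tfrac53=3.$$

Finally, $16^{-i}\delta_i^2=b_i^2/u_i$ and $\eta_i\delta_i=\sqrt{u_i}\,b_i$. The bound $u_i\ge(b_i/A)^{2/3}$ gives $\sum b_i^2/u_i\le A^2$ and $\sum\sqrt{u_i}\,b_i\ge A$. Hölder's inequality gives $\sum\sqrt{u_i}\,b_i\le3^{1/4}A$. ∎

## B PROOFS

We use Janson's (2004) inequality in the following form. If variables $Y_w$ have a dependency graph of degree at most $\Delta$ and take values in intervals of lengths $c_w$, then

$$\mathbb P\Big(\Big|\sum_w(Y_w-\mathbb EY_w)\Big|>t\Big)\le2\exp\Big(-\frac{2t^2}{(\Delta+1)\sum_wc_w^2}\Big). \tag{6}$$

We also use standard facts about the affinity $\operatorname{aff}(\mu,\nu)=\int\sqrt{d\mu\,d\nu}$. It is multiplicative over products and does not decrease under a common randomized map. It is at least $1-\mathrm{TV}(\mu,\nu)$ and at least $e^{-\chi^2(\mu\|\nu)/2}$. The two error probabilities of any test sum to at least $\operatorname{aff}^2/2$.

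### B.1 Proof of Proposition 1

Condition on $Q_w$ and omit the index $w$. Put $\xi=(\bar x-m)/\|m\|$ and $t=\|\rho+\xi\|$. Then $\mathbb E\xi=0$ and $v:=\mathbb E\|\xi\|^2\le1/(a^2n)$. Since $t\tilde x=\rho+\xi$,

$$\tilde x-\rho=\xi-(t-1)\tilde x=\xi-(t-1)\rho-(t-1)(\tilde x-\rho).$$

We have $|t-1|\le\|\xi\|$, so $\|\tilde x-\rho\|\le2\|\xi\|$. Jensen's inequality gives $1\le\mathbb Et\le\sqrt{1+v}$. Therefore

$$\|\mathbb E\tilde x-\rho\|\le v/2+2v,\qquad \mathbb E\|\tilde x-\rho\|^2\le4v.$$

A first-order expansion of $h$ at $\rho$ bounds the conditional bias by $(5G/2+2\Lambda)v$. Averaging over $Q_w$ finishes the proof. ∎

### B.2 Proof of the Upper Bound in Theorem 1

Let $h_i=F_i-F_{i+1}$. On the sphere, $|F_i-f|\le\delta_i$ for every $i\le I$, so $|h_i|\le2\delta_{i+1}$. By (1), $\|\nabla h_i\|\le2$ and $\operatorname{Lip}(\nabla h_i)\le2/\delta_i$. The $h_i$ sum to $F_0$. Proposition 1 and Lemma 1 give

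$$|\mathbb E\hat\theta_f-\theta_f|\le\delta_0+\frac{48}{a^2}\sum_{i<I}\frac1{k_i\delta_i}\le CA .$$

If $I=0$, the estimate is deterministic and we are done. Otherwise $|V_i|\ge B16^i/2$, so the squared ranges of the summands in (3) total at most

$$\sum_{i<I}\frac{16\delta_{i+1}^2}{|V_i|}\le\frac{512A^2}{B}.$$

By (6), $|\hat\theta_f-\mathbb E\hat\theta_f|>23A$ has probability at most $2e^{-2\ell}\le\beta$. Since $A\asymp\Psi_B$, the claim follows. ∎

### B.3 Two Populations That Cannot Be Separated

Let $T=2\lceil100\log(200N^2)\rceil$. For $v\in\{\pm1\}^T$, an *$n$-mask* of $v$ is a random sign vector with independent coordinates and mean $v/(30\sqrt n)$.

**Lemma 2** (Masking). *For each of the choices $(T',\zeta)=(T,\sqrt{0.4})$ and $(T',\zeta)=(1,2/T)$, there are laws $\nu_0,\nu_1$ on $\{\pm1\}^T$ and a linear map $\Gamma:\mathbb R^T\to\mathbb R^{T'}$ with the following properties.*

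1. *$\|\Gamma v\|\le1$ for every sign vector $v$, and the images of the two supports are at distance at least $\zeta$.*
2. *For any $n\ge1$, draw $v\sim\nu_\omega$ and then $n$ conditionally independent $n$-masks of $v$. The laws of these masks for $\omega=0$ and $\omega=1$ are within $e^{-T/200}$ in total variation.*

*Proof.* We construct laws that are uniform on every set of at most $T/10$ coordinates.

For the first choice, identify signs with $\mathbb F_2$. A Hamming ball of radius $T/10$ has at most $2^{0.47T}$ points. By a union bound, some $(T/2)\times T$ binary matrix has no nonzero kernel vector of weight at most $T/10$. Let $\nu_0$ be uniform on its row space. The balls of radius $T/10$ around this space cover at most $2^{0.97T}$ points, so some coset is at Hamming distance greater than $T/10$ from it. Let $\nu_1$ be uniform on that coset, and put $\Gamma v=v/\sqrt T$.

For the second choice, let $\nu_0$ and $\nu_1$ be uniform on the vectors with an even and an odd number of minus signs. Let $\Gamma v$ be the coordinate average. Property 1 holds in both cases.

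For property 2, put $b=1/(30\sqrt n)$. Coins with means $b$ and $-b$ have Kullback–Leibler divergence at most $4b^2$. By Pinsker's inequality, their $n$-fold laws have total variation distance $\alpha\le\sqrt2/30<1/20$. These two laws can be written as $(1-\alpha)R+\alpha R_\pm$ with a common probability law $R$. The masks can thus be generated by consulting each coordinate of $v$ independently with probability $\alpha$. Given a consulted set of size at most $T/10$, the two laws agree. By Hoeffding's inequality, a larger set has probability at most $e^{-T/200}$. ∎

**Lemma 3** (Hidden chains). *Fix either choice in Lemma 2, and write $N(k)=\#\{w:n_w>k\}$. Consider at most $2N$ levels with positive parameters $(M_i,e_i,\delta_i,k_i)$, where $M_i$ is an integer. Suppose that the $\delta_i$ are at most $1$ and successive ones increase by a factor of at least $\sqrt2$. Suppose also that*

$$M_ie_i\le\frac12,\qquad \sum_{i:\,k_i\ge n}\frac{n\delta_i^2}{M_i}\le1\ \text{ for all }n\ge1,\qquad \sum_ie_i^2\Big\lceil\frac{N(k_i)}{\Delta+1}\Big\rceil\le\frac\ell{100}. \tag{7}$$

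*Then there are two admissible laws in dimension $d_0=2+T'\sum_iM_i$ whose populations satisfy*

$$W_1(P_0,P_1)\ge c\,\zeta\sum_ie_i\delta_i,$$

*and for which the error probabilities of every test sum to more than $2\beta$.*

*Proof.* Let $\omega\in\{0,1\}$ index the two laws. Divide the words into consecutive groups of $\Delta+1$, with the last group possibly smaller. Different groups will be independent. Within a group, all words share one context law, and their occurrences are prefixes of one sequence. It suffices to construct that sequence, whose length $n$ is the largest count in the group.

*Latent vectors.* The levels are generated independently. Level $i$ is *active* with probability $M_ie_i$. If it is active, choose a pivot $j_i$ uniformly from $\{1,\dots,M_i\}$ and put $J_i=j_i-1+\omega$. Otherwise choose $J_i$ uniformly from $\{0,M_i\}$. Draw $v_{i,j}$ independently from $\nu_1$ for $j\le J_i$ and from $\nu_0$ for $j>J_i$. Set

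$$y_i=\frac{\delta_i}{\sqrt{M_i}}\big(\Gamma v_{i,1},\dots,\Gamma v_{i,M_i}\big),\qquad y=(y_i)_i .$$

Changing $\omega$ from $0$ to $1$ moves mass $e_i$ in the law of $J_i$ from $0$ to $M_i$ and leaves its other masses unchanged. Both endpoints have mass at least $1/4$. Hence the two laws of $y_i$ have $\chi^2$-divergence at most $8e_i^2$.

*Occurrences.* Call level $i$ *hidden* in this group if $n\le k_i$. For each occurrence, form $\tilde y$ from $y$ as follows. At every hidden active level, replace $\Gamma v_{i,j_i}$ by $30\sqrt n\,\Gamma\xi$, where $\xi$ is a fresh $n$-mask of $v_{i,j_i}$. Leave all other blocks unchanged. Given the latent variables, $\tilde y$ has mean $y$. By (7),

$$\|\tilde y\|^2\le\sum_i\delta_i^2+900\le902 .$$

With $\gamma=\sqrt{1-a^2}/31$ and a fresh fair sign, output the unit vector

$$x=\Big(a,\ \gamma\tilde y,\ \pm\sqrt{1-a^2-\gamma^2\|\tilde y\|^2}\Big).$$

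Its conditional mean is $m=(a,\gamma y,0)$, and the law of $m$ does not depend on $n$. Both joint laws are therefore admissible.

*Indistinguishability.* The data are a common randomized function of independent components, one for each group and level.

At a hidden level, activity and the pivot have the same law under both hypotheses. Given these variables, only an active pivot block depends on $\omega$, and that block is masked. Such a component has total variation distance at most $e^{-T/200}$. There are at most $2N^2$ of them, so their joint affinity is at least $0.99$.

Any other component is a function of $y_i$ and has affinity at least $e^{-4e_i^2}$. Level $i$ fails to be hidden in exactly $\lceil N(k_i)/(\Delta+1)\rceil$ groups. By (7), the total affinity is at least $0.99e^{-0.04\ell}$. Since $\beta\le1/8$, we have $\ell\le1.5\log(1/\beta)$. The error probabilities of any test thus sum to at least

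$$0.49\,e^{-0.08\ell}\ge0.49\,\beta^{0.12}>2\beta .$$

*Separation.* On the set of possible latent vectors, $y$ determines every $J_i$. Define $F(y)=\sum_i\delta_iJ_i/M_i$. Its expectations under the two hypotheses differ by $\sum_ie_i\delta_i$.

For two possible vectors $y,y'$, put $t=\|y-y'\|/\zeta$. At level $i$, they have $|J_i-J_i'|$ blocks drawn from different supports. Hence $t^2\ge\delta_i^2|J_i-J_i'|/M_i$, and

$$|F(y)-F(y')|\le\sum_i\min\{\delta_i,\ t^2/\delta_i\}\le\frac{2t}{1-2^{-1/2}}\le7t .$$

The direction $\rho=m/\|m\|$ has first coordinate $\rho^{(1)}\ge a$, and $m=a\rho/\rho^{(1)}$. It follows that $\gamma\|y-y'\|\le(2/a)\|\rho-\rho'\|$. Thus $c\zeta F$ is a 1-Lipschitz function of $\rho$. By McShane's theorem it extends to a 1-Lipschitz function on $\mathbb R^{d_0}$, which proves the separation. ∎

Padding with zeros, Lemma 3 gives $R^{\rm det}\ge c\zeta\sum_ie_i\delta_i$ whenever $d\ge d_0$. The separating score uses only $d_0$ coordinates, and estimating it to less than half its gap would give a test. So $R_q$ obeys the same bound, with a smaller $c$, whenever $d_0\le q\le d$.

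### B.4 Proof of the Lower Bound in Theorem 1

Take the schedule (2). Group its indices according to the interval $[2^j,2^{j+1})$ containing $k_i$, and keep the smallest index of each class. Call the set of kept indices $\mathcal I$. It has at most $I+1\le2N$ elements.

We have $\eta_i\delta_i=\sqrt{\eta_i/k_i}$, and $\eta_i$ at least halves at each step. The sum over a class is therefore at most $\sqrt2/(1-2^{-1/2})<5$ times its first term. By (5),

$$\sum_{i\in\mathcal I}\eta_i\delta_i\ge A/5 .$$

For $i\in\mathcal I$, put $e_i=\eta_i/20$ and $M_i=\lfloor10/\eta_i\rfloor\ge9/\eta_i$. We check the three conditions in (7).

- The first is immediate.
- For the second, $\delta_i^2/M_i\le1/(9k_i)$. The kept $k_i$ lie in distinct dyadic intervals, so $\sum_{i\in\mathcal I:\,k_i\ge n}n/k_i\le3$.
- For the third, $N(k_i)<B16^i$. The sum is thus at most $\ell\sum_i16^i\eta_i^2/400\le\ell/100$.

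Apply Lemma 3 with $\zeta=\sqrt{0.4}$. It gives $R^{\rm det}\ge cA$, and $A\asymp\Psi_B$. The dimension used is at most

$$2+10T\sum_i\eta_i^{-1}\le2+20T\,4^I .$$

If $I\ge1$, then $k=4^{I-1}$ satisfies $n_{Bk^2}\ge k$. Hence $4^I\le4k_*$ in all cases, and $d\ge Ck_*\log(2N)$ suffices. ∎

### B.5 Proof of Theorem 2

**Lower bound.** Fix $r\in\mathbb N$ and use a single level with

$$e=\frac1{20\sqrt r},\qquad M=\min\{q-2,\lceil\sqrt r\rceil\},\qquad k=\max\{n_{Br},M\},\qquad \delta=\sqrt{M/k}.$$

The conditions in (7) hold because $M\le2\sqrt r$, $\delta^2/M=1/k$, and $N(k)<Br$. With $(T',\zeta)=(1,2/T)$, we have $d_0\le q$. Lemma 3 gives the lower bound

$$\frac{c}{T\sqrt r}\min\big\{1,\sqrt{M/n_{Br}}\big\}.$$

Since $M\ge\min\{q,\sqrt r\}/3$, taking the supremum over $r$ proves the claim.

The upper bound uses a nearly unbiased estimator for Gaussian-smoothed features. Let $\mathcal N_\sigma$ denote the centered Gaussian law on $\mathbb R^q$ with covariance $\sigma^2$ times the identity.

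**Lemma 4** (Nearly unbiased features). *Let $H=h*\mathcal N_\sigma$, where $|h|\le b$ and $0<\sigma\le1$, and suppose that $H$ is 2-Lipschitz. Let $L\ge1$ be an integer. If $n_w\ge CL^4/\sigma^2$, there is a function $\hat H$ of the occurrences of $w$ with*

$$|\hat H|\le2b,\qquad \big|\mathbb E[\hat H\mid Q_w]-H(\Pi\rho_w)\big|\le C(1+b)2^{-L}.$$

*Proof.* Condition on $Q_w$ throughout.

*Step 1: the direction.* Let $t=\lceil CL\rceil$. Average $1-\langle x,x'\rangle$ over $t$ disjoint pairs of occurrences, and let $E$ be the minimum of this average and $1-a^2/2$. The average has mean $1-\|m\|^2\le1-a^2$. Hoeffding's inequality gives

$$|\mathbb EE-(1-\|m\|^2)|\le2e^{-ta^4/8}.$$

Take independent copies $E_1,\dots,E_t$ and one further occurrence $x$, and set

$$Y=x\sum_{k=0}^t\binom{2k}{k}4^{-k}E_1\cdots E_k .$$

The coefficients are those of $(1-z)^{-1/2}$. On $[0,1-a^2/2]$, this function is Lipschitz and its series converges geometrically. Hence $\|Y\|\le\sqrt2/a$ and $\|\mathbb EY-\rho\|\le C2^{-L}$. One copy of $Y$ uses $2t^2+1$ occurrences.

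*Step 2: the feature.* Put $z=\Pi\,\mathbb EY$. Form independent averages $Z_0,\dots,Z_L$, each of $\lceil CL/\sigma^2\rceil$ copies of $\Pi Y$. The hypothesis on $n_w$ provides enough occurrences. By a variance bound and the bounded-differences inequality, for large enough $C$,

$$\mathbb E\|Z_j-Z_0\|^2\le\sigma^2,\qquad \mathbb P(\|Z_j-Z_0\|>\sigma)\le4^{-L}. \tag{8}$$

Let $v_j$ be the projection of $Z_j-Z_0$ onto the ball of radius $\sigma$, and define

$$\hat H=\sum_{k=0}^L\frac1{k!}\nabla^kH(Z_0)[v_1,\dots,v_k].$$

Parseval's identity for Hermite polynomials gives, at every point $y$,

$$\sum_{k\ge0}\frac{\sigma^{2k}}{k!}\|\nabla^kH(y)\|_{\rm HS}^2=(h^2*\mathcal N_\sigma)(y)\le b^2. \tag{9}$$

By Cauchy–Schwarz, $|\hat H|\le b\,(\sum_k1/k!)^{1/2}\le2b$.

Given $Z_0$, the $v_j$ are i.i.d. with a mean $\bar v$ of norm at most $\sigma$. Thus $\mathbb E[\hat H\mid Z_0]$ is the degree-$L$ Taylor polynomial of the entire function $H$ at $Z_0$, evaluated at $Z_0+\bar v$. By (9), it differs from $H(Z_0+\bar v)$ by at most $b(\sum_{k>L}1/k!)^{1/2}\le Cb2^{-L}$.

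By (8) and Cauchy–Schwarz, $\mathbb E\|Z_0+\bar v-z\|\le\sigma2^{-L}$. By (9), $\|\nabla H\|\le b/\sigma$. Therefore $|\mathbb E\hat H-H(z)|\le Cb2^{-L}$. Finally, $|H(z)-H(\Pi\rho)|\le C2^{-L}$ by Step 1. ∎

**Upper bound.** Normalize $g(0)=0$ and clip $g$ to $[-1,1]$, which does not change it on the unit ball. Put

$$\sigma_j=2^{-j}/\sqrt q,\qquad G_0=0,\qquad G_j=g_{2^{-j}}*\mathcal N_{\sigma_j},\qquad H_j=G_j-G_{j-1}\quad(j\ge1).$$

By (1), $\|G_j-g\|_\infty\le2\cdot2^{-j}$. Also, $H_j$ is 2-Lipschitz and its gradient is $2^{j+1}$-Lipschitz. We can write $H_j=h_j*\mathcal N_{\sigma_j}$ with $|h_j|\le C2^{-j}$, by taking $h_1=g_{1/2}$ and

$$h_j=g_{2^{-j}}-g_{2^{1-j}}*\mathcal N_{\sqrt3\sigma_j}\qquad(j\ge2).$$

Write $\Phi=\Phi_{B,q}$ and $L=\lceil\log_2(2N)\rceil$. Taking $r=N+1$ shows that $\Phi\ge(N+1)^{-1/2}\ge2^{-L}$. Set $\varepsilon=C_1L^2\Phi$, with $C_1$ large. If $\varepsilon>1/2$, the estimate $0$ suffices. Otherwise let $J$ be the largest integer with $2^{-J}\ge\varepsilon$, so that $1\le J\le L$.

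Fix $j\le J$, and put $\delta=2^{-j}$ and $r=r_j=\lceil\delta^2/\varepsilon^2\rceil\le2\delta^2/\varepsilon^2$. Then $r^{-1/2}>\Phi$, so the definition of $\Phi$ forces

$$n_{Br}\ge\frac{\min\{q,\sqrt r\}}{r\Phi^2}\ge\frac{C_1^2L^4\min\{q,\sqrt r\}}{2\delta^2}. \tag{10}$$

In particular, $Br\le N$. We estimate $\int H_j(\Pi\rho)\,dP(\rho)$ by averaging a statistic over the first $Br$ words.

- If $\sqrt r\le q$, use $H_j(\Pi\tilde x_w)$. By Proposition 1 and (10), its bias is at most $C/(\delta n_{Br})\le C\sqrt r\,\Phi^2/\delta\le C\varepsilon$.
- If $\sqrt r>q$, use the statistic of Lemma 4, which applies by (10). Its bias is at most $C2^{-L}\le C\varepsilon$.

In both cases the statistic is bounded by $C\delta$.

Sum the $J$ estimates. Including the approximation error of $G_J$, the total bias is at most $CL\varepsilon$. Now collect the terms belonging to each word. By the triangle inequality, their ranges $c_w$ satisfy

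$$\Big(\sum_wc_w^2\Big)^{1/2}\le C\sum_{j\le J}\frac{2^{-j}}{\sqrt{Br_j}}\le\frac{CL\varepsilon}{\sqrt B}.$$

By (6), with probability at least $1-\beta$ the error is at most $CL\varepsilon\le C'\Phi\log^3(2N)$. The bound on $R^{\rm det}$ follows from $R^{\rm det}\le2R_d$. ∎

### B.6 Proofs of the Corollaries

**Corollary 1.** Put $N'=N/B$ and $r_0=N'^{\,2s/(2s+1)}\in[1,N']$. By (4), $\max\{n_{Br},\sqrt r\}$ has order $(N'/r)^s$ for $r\le r_0$ and order $\sqrt r$ for $r>r_0$. Hence

$$\Psi_B^{4/3}\asymp N'^{-2s/3}\sum_{r\le r_0}r^{(2s-4)/3}+\sum_{r>r_0}r^{-5/3}\asymp r_0^{-2/3}.$$

Next, $n_{Bk^2}\ge k$ implies $k^{2s+1}\le c_2N'^s$, which bounds $k_*$.

Finally, put $r_1=\max\{N'q^{-1/s},r_0\}\le N'$. For $r\le r_1$, the second term in the definition of $\Phi_{B,q}$ has order

$$\big(\min\{q,\sqrt r\}\,r^{s-1}/N'^s\big)^{1/2}.$$

This expression is nondecreasing in $r$ and equals $r_1^{-1/2}$ at $r_1$. For $r>r_1$, the first term is below $r_1^{-1/2}$. Taking $r=\lfloor r_1\rfloor$ for the lower bound, we obtain $\Phi_{B,q}\asymp r_1^{-1/2}$. ∎

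**Corollary 2.** By (4), $\Phi_{B,q}\le C\sqrt{qB/N}$ for every $B$. Indeed, $rn_{Br}\ge c_1N/B$ when $Br\le N$, and $r^{-1}<B/N$ otherwise.

Choose a $1/N$-net of $U$ inside $U$ and a $1/2$-net of the unit sphere in $\mathbb R^p$. There are at most $(5+10R_0N)^p$ pairs $(\vartheta,u)$ of net points. For each pair, $\langle u,\psi_\vartheta(x)\rangle$ depends on $x$ only through its inner products with the vectors $\kappa_k\mu_k$ and $\partial_u(\kappa_k\mu_k)$, $k\le K$. It is $L_0$-Lipschitz on the unit ball. After rescaling and Lipschitz extension, Theorem 2 therefore applies with $q=\min\{2K,d\}$.

Use error probability $\beta(5+10R_0N)^{-p}$ for each pair. With probability at least $1-\beta$, all the quantities $\langle u,S(\vartheta)\rangle$ are estimated within

$$\varepsilon=C\log^3(2N)\sqrt{\frac{K(\Delta+1)\{Kd\log(2N)+\log(1/\beta)\}}N}.$$

Let $\hat S(\vartheta)$ be the largest estimate over $u$. On this event,

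$$\|S(\vartheta)\|/2-\varepsilon\le\hat S(\vartheta)\le\|S(\vartheta)\|+\varepsilon .$$

Let $\hat\vartheta$ minimize $\hat S$ over the net. The net point nearest to $\vartheta^\star$ has $\|S\|\le L_0/N$. Consequently,

$$\lambda\|\hat\vartheta-\vartheta^\star\|\le\|S(\hat\vartheta)\|\le2L_0/N+4\varepsilon .$$

Since $D$ is $L_0$-Lipschitz, the estimator $\hat D=D(\hat\vartheta)$ satisfies the stated bound. ∎
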